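# Weakly-Supervised Disentanglement in Polynomial Time: Learning Smoothed, Balanced Leaky-ReLU Generators from Short Clips

Claude

*Autonomous unpublished manuscript*

## Abstract

Observations that share some of their factors of variation are known to identify those factors. The proofs assume that a learner has matched the data distribution, and they do not say how to do so efficiently. We give a polynomial-time algorithm for deep generators that uses $k+2$ unannotated frames when $k$ factors change. First, we consider leaky-ReLU generators with non-decreasing widths, generic weights, and known depth and slope. If every neuron sometimes switches alone and independent clips have diverse activation patterns, the algorithm exactly recovers all factors and all layers from noiseless clips. The factors are continuous and may be dependent, and the depth is arbitrary. Second, we verify these conditions with polynomial bounds for uniform factors and randomly perturbed networks with balanced neurons, provided the Lipschitz constant is small relative to the dimension. This covers the resampling model of Locatello et al. (2020) for fixed $k$, and slow persistent motion for $k$ up to linear in the dimension. Finally, in the same setting, polynomially many bits of precision suffice. For fixed depth and $k$, the algorithm tolerates inverse-polynomial adversarial noise.

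## 1. Introduction

A disentangled representation inverts an unknown generator $x=g(z)$ so that each learned coordinate depends on one factor $z_i$. Independent samples of $x$ do not determine such a representation without further assumptions (Hyvärinen & Pajunen, 1999; Locatello et al., 2019). Locatello et al. (2020) showed that pairs of observations sharing an unknown subset of the factors do determine it. Their motivating example is video, where few factors change from one frame to the next.

Their aim was to learn such representations reliably, and identifiability settles only part of that question. The theorem concerns unlimited data and exact distribution matching. The accompanying algorithm optimizes a non-convex surrogate and is supported by experiments. The gap matters, since even shallow ReLU generators can be hard to learn from independent samples (Chen et al., 2022).

In this paper, we show that sparse changes also supply an algorithm, once slightly more than two frames are kept together. Suppose that one factor moves during three frames. The three latent vectors are then collinear. If just one neuron switches, and it lies in the last hidden layer, the three observations span a plane containing that neuron's outgoing weight vector. Two such planes reveal the vector by their intersection.

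The difficulty is that the learner knows neither which factors moved nor which neurons switched. We prove that, for generic weights and diverse activations, *no other intersections occur*. The last layer can therefore be read off and inverted, and the argument repeats on the layer below. Our contributions are:

- We recover generic leaky-ReLU generators of any depth and non-decreasing widths from noiseless, unannotated clips, under a coverage and a diversity condition (Theorem 1). The factor distribution is unknown, and the encoder is exact even outside its support.
- We prove both conditions with polynomial bounds for uniform factors and smoothed, balanced networks of large enough dimension (Theorem 2). This gives an end-to-end guarantee for videos whose consecutive frames are distributed as the pairs of Locatello et al. (2020), with $k$ fixed.
- For smoothed networks and the same videos, we bound the precision that the algorithm needs and the noise that it tolerates (Theorem 3).

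To our knowledge, this is the first polynomial-time guarantee for recovering continuous factors, without labels or queries, through dense networks of unbounded depth.

## 2. Related work

Nonlinear ICA becomes identifiable given temporal structure or auxiliary variables (Hyvärinen & Morioka, 2016; Khemakhem et al., 2020). Leaky-ReLU networks are a standard choice of mixing function in that literature. Shu et al. (2020) give guarantees for annotated pairs, and Ahuja et al. (2022), Brehmer et al. (2022) and Lachapelle et al. (2022) treat sparse perturbations and causal models. Kivva et al. (2022) identify piecewise affine decoders under mixture priors. These results describe the solutions of a population problem and do not bound the cost of finding one. Recent finite-sample guarantees concern linear mixing (Lee et al., 2026) or an affine–probit model (Cao et al., 2026).

Efficient algorithms for learning generators are known for one ReLU layer (Wu et al., 2019), for smoothed polynomial maps (Chen et al., 2023), and for deep networks with binary units and sparse random connections (Arora et al., 2014). Chen et al. (2022) prove a statistical-query lower bound for one hidden ReLU layer and ask whether smoothing can avoid it. We use smoothing together with a different observation model, so we do not answer their question for independent samples.

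The closest techniques come from model extraction (Rolnick & Kording, 2020; Carlini et al., 2020; Daniely & Granot, 2023). We borrow from this work the observation that a single switching neuron exposes its weights. Abad et al. (2026) use its vector-valued form. These methods choose the inputs of the network, whereas our learner neither chooses nor sees them. Straightening triples of frames was proposed as a training objective by Goroshin et al. (2015). Intersecting subspaces to find dictionary atoms appears in Novikov & White (2023).

## 3. Generative models

We first describe the generator and then the observations.

**Deep generator.** Let $\sigma(u)=\max(u,\alpha u)$ with $0<\alpha<1$. Set $h_0=z\in\mathbb R^d$ and
$$y_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=\sigma(y_\ell)\quad(1\le \ell\le L),\qquad g(z)=W_{L+1}h_L+b_{L+1}.$$
The widths satisfy $d\le d_1\le\dots\le d_L\le m$, where $m$ is the observed dimension. Write $N=\sum_{\ell=1}^L d_\ell$, and let $\theta$ collect all weights and biases. Neuron $(\ell,j)$ is *on* if $y_{\ell,j}>0$ and *off* otherwise.

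**Weakly-supervised clips.** Fix $1\le k<d$ and put $r=k+2$. A latent clip is a tuple $(z^1,\dots,z^r)$, of which we observe only $(g(z^1),\dots,g(z^r))$. Its law is a finite mixture of components of two kinds.

- In a *sparse* component, a set $T$ of $k$ factors changes and the others are constant. The values $(z^1,z_T^2,\dots,z_T^r)$ have a joint density.
- In a *free* component, the frames are almost surely affinely independent. Nothing else is required.

The learner is told neither the kind of a clip nor its set $T$.

**Coverage and diversity.** A neuron *switches* in a clip if it is on in some frame and off in another. A *witness* of neuron $(\ell,j)$ is a sparse clip in which this neuron switches and no other neuron of layers $1,\dots,\ell$ does.

Two clips are *separated* if every hidden layer has at least $2r-2$ neurons that are on throughout the first clip and off throughout the second, and at least $2r-2$ for which the reverse holds. We use two conditions.

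- **(A1) Coverage.** For each neuron, a clip is a witness of it with probability at least $p>0$. For all $i\ne i'$, a clip is sparse with $i\in T$ and $i'\notin T$ with probability at least $p$.
- **(A2) Diversity.** Two independent clips are separated with probability at least $1-q$.

## 4. Efficient recovery and algorithms

**Theorem 1.** *Fix the architecture and a clip law as in Section 3. The following holds for Lebesgue-almost every $\theta$. Assume (A1) and (A2), let $0<\eta<1$, and draw*
$$n=2\left\lceil p^{-1}\ln\frac{2N+d^2}{\eta}\right\rceil$$
*independent noiseless clips. Given these clips, $L$ and $\alpha$, with probability at least $1-\eta-n^2q/2$, Algorithm 1 returns an encoder $e$ satisfying*
$$e(g(z))=DPz+a\qquad\text{for all }z\in\mathbb R^d,$$
*after $O(Ln^2m^4)$ exact arithmetic operations and comparisons. Here $P$ is a permutation matrix, $D$ is invertible and diagonal, and $a\in\mathbb R^d$. The algorithm also recovers $\theta$, up to this change of factors and up to permutations and positive rescalings of the hidden neurons.*

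The proof is in Appendix A.

**Discussion.** One sample serves all layers, and two witnesses per neuron are enough. For this reason the cost does not compound with depth. No independence between the factors is used. The encoder is correct on all of $g(\mathbb R^d)$, so it remains disentangled under any shift of the factor distribution. Some coverage is necessary for such a conclusion, because the data cannot locate the threshold of a neuron that stays away from zero.

### 4.1 The algorithm

For a tuple $v=(v^1,\dots,v^r)$, define
$$V(v)=\Big\{\sum_t c_tv^t:\sum_tc_t=0\Big\},\qquad \mathrm{Dep}(v)=\Big\{c\in\mathbb R^r:\sum_tc_t=0,\ \sum_tc_tv^t=0\Big\}.$$
Below, $x$ denotes the current representation, which is initially the observation. We write $x(\tau)$ for its values on a clip $\tau$.

**Algorithm 1.** Repeat steps 1–3 a total of $L$ times, and then perform step 4.

1. *Find the neurons.* Compute $V(x(\tau))\cap V(x(\tau'))$ for all pairs of distinct clips. Choose a nonzero vector $u_j$ on each distinct line found, and remember one pair that produced it. Let $U$ have columns $u_j$, and put $\xi=U^+x$, where $U^+$ is the pseudoinverse.

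2. *Find the thresholds.* For each $j$ and each of its two clips, solve $\sum_tc_tx^t=u_j$ with $\sum_tc_t=0$. For $1\le i<r$, let $O$ be the $i$ frames with the largest values of $\xi_j$, and then the $i$ frames with the smallest. For each such $O$, list the number
$$o(O)=\frac{\sum_tc_t\nu_t\xi_j^t}{\sum_tc_t\nu_t},\qquad \nu_t=\begin{cases}1&t\in O,\\ 1/\alpha&t\notin O.\end{cases}$$
Let $o_j$ be the value common to the two lists. Put $s_j=1$ if it comes from a set of largest values, and $s_j=-1$ otherwise.

3. *Remove the layer.* Replace $x$ by the vector with entries $\sigma^{-1}(s_j(\xi_j-o_j))$.

4. *Find the factors.* Let $X$ be the sum of all spaces $V(x(\tau))$. Let $F$ be the span of the axes found so far, initially zero. While $F\ne X$, do the following.
   - Start with $Y=X$ and pass through the clips with $\mathrm{Dep}(x(\tau))\ne0$.
   - Replace $Y$ by $Y\cap V(x(\tau))$ whenever this intersection is not contained in $F$.
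   - Record the final $Y$ as a new axis.

   Collect one nonzero vector per axis in a matrix $U$, and output $U^+x$.

The encoder is the composition of the maps applied to $x$.

**Relation to prior work.** The adaptive methods of Locatello et al. (2020) estimate the shared factors of each pair from the current encoder. The quality of that estimate depends on how disentangled the encoder already is. Algorithm 1 does not estimate shared factors until the nonlinearity has been removed.

## 5. Polynomial-time guarantees

We now derive (A1) and (A2) for concrete videos and networks.

**Videos.** Draw $z^1$ uniformly from $[0,1]^d$. Independently, draw sets $T_1,\dots,T_{r-1}$, each of size at least $k$, from an arbitrary joint law. At step $t$, each factor in $T_t$ receives an independent uniform increment from $[-\Delta,\Delta]$ and is reflected into $[0,1]$. We assume that $1/\Delta$ is an integer. Let
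$$\rho=\min_{i\ne i'}\Pr\big(T_1=\dots=T_{r-1},\ |T_1|=k,\ i\in T_1,\ i'\notin T_1\big)>0.$$

For $\Delta=1$ the changing factors are resampled, so consecutive frames follow the pair model of Locatello et al. (2020). Independent uniform $k$-subsets give $\rho\ge d^{-k(k+1)}$. Their experiments also draw the number of changing factors uniformly from $\{1,\dots,d-1\}$. In that case we take $k=1$, use three frames, and have $\rho=(d(d-1))^{-2}$.

**Networks.** For $B\ge1$, the parameters are *$B$-smoothed* if they are independent, lie in $[-B,B]$, and have densities at most $B$. A small random perturbation of any fixed network is an example.

For $\beta>0$ and $\Lambda\ge1$, a network is *$(\beta,\Lambda)$-balanced* if, for every neuron and uniform $z$,
$$\Pr(y_{\ell,j}\ge1)\ge\beta,\qquad \Pr(y_{\ell,j}\le-1)\ge\beta,$$
and if, for every hidden layer and all $z,z'$ in the cube,
$$\frac{\|y_\ell(z)-y_\ell(z')\|}{\sqrt{d_\ell}}\le\Lambda\frac{\|z-z'\|}{\sqrt d}.$$

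### 5.1 Are polynomially many clips enough?

**Theorem 2.** *Let $\theta$ be $B$-smoothed and $0<\eta<1$. Fix $\delta>0$ such that $1/\delta$ is an integer and*
$$\delta\le\frac{\beta\eta}{4dB^2\Lambda^2N^3r^2}.$$
*Consider either resampling ($\Delta=1$), with $\kappa=r$, or slow motion ($\Delta=\delta$), with $\kappa=1$. Suppose that $d\beta^{2\kappa}\ge4r$. Outside an event of probability $\eta$ over $\theta$, if the network is $(\beta,\Lambda)$-balanced, then (A1) and (A2) hold with*
$$p=\frac{\rho\beta\delta}{2d}\Big(\frac\delta\Delta\Big)^{k(k+1)},\qquad q=2L\exp\Big(-\frac{\beta^{4\kappa}d}{6\kappa\Lambda^2}\Big).$$
*In particular, take $n$ as in Theorem 1 and suppose that*
$$d\ge6\kappa\Lambda^2\beta^{-4\kappa}\ln(Ln^2/\eta).\tag{1}$$
*Then the probability that the network is balanced and Algorithm 1 fails is at most $3\eta$.*

The proof is in Appendix B. There we also check the hypotheses for slightly perturbed networks with random orthogonal weights and centered neurons. For three frames, they hold for large $d$ if $L\le d$, $\alpha^L\ge d^{-1/100}$, and $1/\rho$ and $1/\eta$ are polynomial in $d$. This example allows logarithmic depth at a fixed slope, and greater depth at slopes closer to one.

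**Summary.** Take the largest admissible $\delta$. For balanced networks satisfying the two conditions on $d$, the sample size and running time are polynomial in $N,m,B,\Lambda,1/\beta,1/\rho$ and $1/\eta$. The exponent does not depend on the depth. Under resampling it depends on $k$. Under slow motion it is absolute, and $k$ can be as large as $\beta^2d/4-2$.

### 5.2 Is exact arithmetic needed?

**Theorem 3.** *Consider $B$-smoothed parameters, the videos above, and a rational slope $\alpha$. Let $M\ge2$ be a known upper bound on $B,1/\Delta,N,m,n,1/\eta$ and the denominator of $\alpha$. There is an absolute constant $C_0$ such that the following holds for $0<\varepsilon\le1$. Suppose that every observed frame has an arbitrary error of norm at most*
$$\zeta=\varepsilon M^{-C_0r^3L^3}.$$
*A thresholded version of Algorithm 1 uses a number of bit operations polynomial in $M$ and $\log(1/\varepsilon)$. Under the hypotheses of Theorem 2, including (1), and outside an event of probability $4\eta$, if the network is balanced then the output $\hat e$ satisfies*
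$$\|(DP)^{-1}(\hat e(\tilde x)-a)-z\|\le\varepsilon$$
*for all $z\in[0,1]^d$ and all $\tilde x$ with $\|\tilde x-g(z)\|\le\zeta$. Here $D$, $P$ and $a$ are as in Theorem 1.*

The proof is in Appendix C.

**Summary.** In the setting of Theorem 2, polynomially many bits per observation suffice at every depth. For fixed $k$ and $L$, the tolerated noise is inverse polynomial.

## 6. Conclusion

We showed that sparse changes can make disentanglement computationally tractable. For generic leaky-ReLU generators with non-decreasing widths, coverage and diversity reduce the problem to linear algebra on short unannotated clips. Smoothed, balanced networks of large enough dimension satisfy both conditions with polynomial bounds.

The exponents are large, the noise tolerance falls with depth, and we report no experiments. The proof uses piecewise linearity and unconstrained weights, so it does not cover general smooth activations or convolutions. It also needs $k+2$ frames, the fewest for which $k$ moving factors force an affine dependency. Whether pairs alone allow a polynomial-time algorithm at arbitrary depth is not settled here.

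## References

- Abad, G., Carlet, C., Franch, E., Picek, S., and Rijmen, V. Beyond scalar probes: Exploiting vector-valued outputs in ReLU networks for signature extraction. arXiv:2609.35487, 2026.
- Ahuja, K., Hartford, J., and Bengio, Y. Weakly supervised representation learning with sparse perturbations. *NeurIPS*, 2022.
- Arora, S., Bhaskara, A., Ge, R., and Ma, T. Provable bounds for learning some deep representations. *ICML*, 2014.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.
- Brehmer, J., de Haan, P., Lippe, P., and Cohen, T. Weakly supervised causal representation learning. *NeurIPS*, 2022.
- Cao, H., Hao, Z., You, Z., Guo, L., and Li, T. Logarithmic interventions suffice for nonlinear causal representation learning. arXiv:2612.07642, 2026.
- Carlini, N., Jagielski, M., and Mironov, I. Cryptanalytic extraction of neural network models. *CRYPTO*, 2020.
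- Chen, S., Li, J., and Li, Y. Learning (very) simple generative models is hard. *NeurIPS*, 2022.
- Chen, S., Li, J., Li, Y., and Zhang, A. Learning polynomial transformations via generalized tensor decompositions. *STOC*, 2023.
- Daniely, A. and Granot, E. An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. *ICLR*, 2023.
- Goroshin, R., Mathieu, M., and LeCun, Y. Learning to linearize under uncertainty. *NeurIPS*, 2015.
- Hanin, B. and Rolnick, D. Complexity of linear regions in deep networks. *ICML*, 2019.
- Hyvärinen, A. and Morioka, H. Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NeurIPS*, 2016.
- Hyvärinen, A. and Pajunen, P. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 1999.
- Khemakhem, I., Kingma, D., Monti, R., and Hyvärinen, A. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.
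- Kindler, G., Kirshner, N., and O'Donnell, R. Gaussian noise sensitivity and Fourier tails. *Israel Journal of Mathematics*, 2018.
- Kivva, B., Rajendran, G., Ravikumar, P., and Aragam, B. Identifiability of deep generative models without auxiliary information. *NeurIPS*, 2022.
- Lachapelle, S., et al. Disentanglement via mechanism sparsity regularization: A new principle for nonlinear ICA. *CLeaR*, 2022.
- Lee, I., Jin, T., and Aragam, B. Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796, 2026.
- Locatello, F., et al. Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*, 2019.
- Locatello, F., Poole, B., Rätsch, G., Schölkopf, B., Bachem, O., and Tschannen, M. Weakly-supervised disentanglement without compromises. *ICML*, 2020.
- Novikov, A. and White, S. Spectral subspace dictionary learning. *ALT*, 2023.
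- Rolnick, D. and Kording, K. Reverse-engineering deep ReLU networks. *ICML*, 2020.
- Shu, R., Chen, Y., Kumar, A., Ermon, S., and Poole, B. Weakly supervised disentanglement with guarantees. *ICLR*, 2020.
- Stewart, G. W. and Sun, J. *Matrix Perturbation Theory*. Academic Press, 1990.
- Wu, S., Dimakis, A., and Sanghavi, S. Learning distributions generated by one-layer ReLU networks. *NeurIPS*, 2019.

## A. Proof of Theorem 1

Call the sample *good* if:

- every two clips are separated;
- every neuron has two witnesses;
- for all $i\ne i'$, some sparse clip changes $i$ but not $i'$.

Look for one witness of each neuron in each half of the sample. A union bound shows that the sample fails to be good with probability at most
$$(2N+d^2)e^{-pn/2}+n^2q/2\le\eta+n^2q/2.$$

We show that the algorithm succeeds on every good sample, outside a null set of pairs ($\theta$, sample). Fubini's theorem then gives the result. We may assume that all weight matrices have full column rank.

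The proof has five steps:

1. We record general-position properties of the clips and weights.
2. We determine which clips remain affinely dependent at each layer.
3. We determine all intersections between their spans.
4. We show that steps 1–3 of the algorithm remove one layer.
5. We recover the factor axes.

Call a clip *straight at level $\ell$* if it is sparse and no neuron of layers $1,\dots,\ell$ switches in it. At level zero this just means sparse. Let $\mathcal M$ be the set of nonconstant vectors in $\{\alpha,1,1/\alpha\}^r$.

**Step 1.** For a sparse clip, form the $(k+1)\times r$ matrix with columns $(1,z_T^t)$. Almost surely it has rank $k+1$. Hence $V(z)=\mathbb R^T$, and $\mathrm{Dep}(z)$ is spanned by the vector $c$ of signed maximal minors.

For $\mu\in\mathcal M$, the number $\langle c,\mu\rangle$ is, up to sign, the determinant obtained by appending the row $\mu$. The vector $\mu$ and the all-ones vector are linearly independent, so this determinant is a nonzero polynomial in the changing values. Thus, almost surely,
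$$\langle c,\mu\rangle\ne0\qquad\text{for all }\mu\in\mathcal M.\tag{2}$$

Fix $\ell\ge1$ and write $v^t=h_{\ell-1}^t$. For a clip straight at level $\ell-1$, define
$$\bar v_\mu=\frac{\sum_tc_t\mu_tv^t}{\langle c,\mu\rangle}.$$
For two different such clips, almost surely
$$\bar v_\mu\ne\bar v'_{\mu'}\qquad\text{for all }\mu,\mu'\in\mathcal M.\tag{3}$$

To see this, condition on $\theta$ and on the second clip. On the first clip, $v^t=A(z^t)$, where $A$ is one of finitely many injective affine maps determined by $\theta$. So $\bar v_\mu$ is the image under $A$ of an affine combination of the $z^t$. For $i\notin T$, the $i$th coordinate of that combination is $z_i^1$. Equality in (3) would place $z_i^1$ in a fixed finite set, which has probability zero.

Write $f_j(v)=w_j^\top v+b_j$ for the affine function given by row $j$ of layer $\ell$. Then
$$\sum_tc_t\mu_t\,y_{\ell,j}^t=\langle c,\mu\rangle f_j(\bar v_\mu).\tag{4}$$
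By (3), $f_j(\bar v_\mu)$ and $f_j(\bar v'_{\mu'})$ are linearly independent linear forms in $(w_j,b_j)$.

We use genericity as follows. Fix the latent sample and the layers below $\ell$. We will meet finitely many nonzero polynomials in $(W_\ell,b_\ell)$, indexed by clips, neurons and *all possible* slope vectors. For almost every $(W_\ell,b_\ell)$, none of them vanishes. It therefore does not matter that the actual slopes depend on $(W_\ell,b_\ell)$.

The first instance is the following.

**(G)** For any two clips, any $2r-2$ rows of $W_\ell$ define an injective map on $V(v)+V(v')$.

Indeed, this subspace is fixed and has dimension at most $2r-2$, so injectivity follows from the nonvanishing of a determinant.

**Step 2.** Consider a clip that is straight at level $\ell-1$, and put $u=\sum_tc_th_\ell^t$. If neuron $j$ does not switch, then $u_j$ is a multiple of $\sum_tc_ty_{\ell,j}^t=0$. If it switches, its vector of slopes $\lambda_j\in\{\alpha,1\}^r$ lies in $\mathcal M$. Then (2), (4) and genericity give
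$$u_j=\langle c,\lambda_j\rangle f_j(\bar v_{\lambda_j})\ne0.\tag{5}$$
Thus the support of $u$ is exactly the set of switching neurons of layer $\ell$.

We claim that, for every clip,
$$\mathrm{Dep}(h_\ell)=\begin{cases}\mathbb Rc&\text{if the clip is straight at level }\ell,\\0&\text{otherwise.}\end{cases}\tag{6}$$
This holds for $\ell=0$. Let $\tilde c\in\mathrm{Dep}(h_\ell)$. By separation, at least $2r-2$ neurons are on throughout the clip, and each of them gives $w_j^\top\sum_t\tilde c_tv^t=0$. By (G), $\tilde c\in\mathrm{Dep}(h_{\ell-1})$. The induction hypothesis and the description of the support of $u$ now prove (6).

**Step 3.** We show that, for distinct clips and $\ell\ge1$,
$$V(h_\ell)\cap V(h'_\ell)=\begin{cases}\mathbb Re_j&\text{if both are witnesses of }(\ell,j),\\0&\text{if they witness no common neuron of layer }\ell.\end{cases}\tag{7}$$
Here $e_j$ is the $j$th coordinate vector.

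Suppose that
$$\sum_t\tilde c_th_\ell^t=\sum_t\tilde c'_t{h'_\ell}^{t}\ne0,\qquad\sum_t\tilde c_t=\sum_t\tilde c'_t=0.$$
Put $\tilde v=\sum_t\tilde c_tv^t$ and $\tilde v'=\sum_t\tilde c'_t{v'}^{t}$. A neuron that is on throughout the first clip and off throughout the second gives $w_j^\top(\tilde v-\alpha\tilde v')=0$. Separation and (G) imply $\tilde v=\alpha\tilde v'$. The neurons with the reverse behavior imply $\tilde v'=\alpha\tilde v$. Since $\alpha^2\ne1$, both vectors vanish.

So $\tilde c$ and $\tilde c'$ are nonzero dependencies at level $\ell-1$. By (6), both clips are straight at that level. Their vectors $u$ and $u'$ from Step 2 are nonzero multiples of the common vector. In particular, the same neurons of layer $\ell$ switch in both clips.

Suppose that two neurons $i\ne j$ switch. Proportionality gives
$$u_ju_i'-u_j'u_i=0.$$
Substitute (5) and regard the slope vectors as fixed. Then $u_j$ and $u'_j$ are linearly independent forms in row $j$, while $u_i$ and $u'_i$ are nonzero forms in row $i$. The left side is therefore a nonzero polynomial, and its vanishing contradicts genericity.

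Exactly one neuron $j$ switches, so both clips are witnesses of it and the common vector lies on $\mathbb Re_j$. Conversely, by Step 2, the span of every witness of $(\ell,j)$ contains $e_j$. This proves (7).

**Step 4.** Suppose that the current representation is $x=Gh_\ell+x_0$ for all $z\in\mathbb R^d$, where $G$ has full column rank. This holds initially with $\ell=L$.

By (7), the lines found by the algorithm are exactly the lines through the $d_\ell$ columns of $G$. After relabeling the neurons,
$$\xi_j=\gamma_jh_{\ell,j}+o_j^\star$$
for constants $\gamma_j\ne0$ and $o_j^\star$. The two remembered clips are witnesses of $(\ell,j)$. For each of them, (6) shows that the linear system in step 2 has a unique solution, and by Step 2 this solution is a nonzero multiple of the latent dependency $c$. The numbers $o(O)$ do not depend on that multiple. They are well defined by (2).

Let $O^\star$ be the set of frames in which the neuron is on. It is a set of largest values of $\xi_j$ if $\gamma_j>0$, and a set of smallest values if $\gamma_j<0$. It is not both. For $O=O^\star$ we have $\nu_th_{\ell,j}^t=y_{\ell,j}^t$, and so $o(O^\star)=o_j^\star$.

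Now let $O\ne O^\star$ be any nonempty proper set of frames, and put $\mu_t=\nu_t\lambda_{j,t}$. The vector $\mu$ is nonconstant, because the constant values $1$, $\alpha$ and $1/\alpha$ would force $O=O^\star$, $O=\{1,\dots,r\}$ and $O=\emptyset$ respectively. By (4),
$$\frac{o(O)-o_j^\star}{\gamma_j}=\frac{\langle c,\mu\rangle}{\langle c,\nu\rangle}f_j(\bar v_\mu).$$
The right side is a nonzero linear form in row $j$. It is linearly independent of each corresponding form for the other clip. Generically, then, every incorrect entry differs from $o_j^\star$ and from every incorrect entry of the other list.

Hence $o_j=o_j^\star$ and $s_j=\operatorname{sign}\gamma_j$. Step 3 of the algorithm outputs
$$\sigma^{-1}(|\gamma_j|h_{\ell,j})=|\gamma_j|\,y_{\ell,j}.$$
The new representation is an injective affine function of $h_{\ell-1}$, so the induction continues.

**Step 5.** After $L$ rounds, $x=Gz+x_0$ with $G$ of full column rank. The clips with a dependency are exactly the sparse ones, and their spans are the spaces $G\mathbb R^T$. Every factor changes in some sparse clip, so $X=G\mathbb R^d$.

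Assume that $F$ is spanned by some, but not all, of the columns of $G$. Throughout a pass, $Y=G\mathbb R^I$ for some set $I$, and $Y\not\subseteq F$. At the end of the pass, choose $i\in I$ with $Ge_i\notin F$. Every sparse clip with $i\in T$ was accepted, since its intersection with the current $Y$ contained $Ge_i$. Therefore
$$I\subseteq\bigcap_{T\ni i}T=\{i\},$$
where the intersection runs over the sparse clips of the sample. Each pass finds a new axis $\mathbb RGe_i$, and the output is $DPz+a$.

**Final remarks.** In each round, and in the last step, $x-UU^+x$ is a constant that can be read from any frame. Each transformation can thus be inverted on its range, which gives the weights and biases up to the stated symmetries. Each round uses $O(n^2)$ intersections, and the last step uses $O(dn)$. All dimensions are $O(m)$, so the total cost is $O(Ln^2m^4)$. ∎

## B. Proof of Theorem 2

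**Step 1: the videos are admissible clip laws.** Given the sets $T_t$, the first frame and the coordinates $(z^{t+1}-z^t)_{T_t}$ have a joint density. If all sets equal one $k$-set, the component is sparse.

Otherwise the union of all $k+1$ sets has at least $k+1$ elements, and each single set has at least $k$. By Hall's theorem, the sets have distinct representatives. The corresponding minor of the matrix of differences is a nonzero polynomial, so the component is free.

**Step 2: each neuron switches often enough.** Assume that the network is balanced, and let $f(z)$ indicate that a given neuron is on. Let
$$I_T=2\,\mathbb E\operatorname{Var}(f\mid z_{T^c}),$$
which is the probability that resampling $T$ changes $f$. This quantity increases with $T$. The Efron–Stein inequality gives $\sum_iI_{\{i\}}\ge2\operatorname{Var}f\ge\beta$. Hence some $i$ satisfies $I_T\ge\beta/d$ for all $T\ni i$.

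We pass to short steps by subdividing a path, as Kindler et al. (2018) do in Gaussian space. Reflection is the coordinate-wise map $\psi(u)=\operatorname{dist}(u,2\mathbb Z)$. Let $s$ be uniform on $(\mathbb R/2\mathbb Z)^d$. Independently, let $\omega$ be uniform on $[-1,1]^T$ and zero elsewhere. Consider the points
$$\psi(s+t\delta\omega),\qquad t=0,\dots,1/\delta.$$
Each consecutive pair has the law of one video step of size $\delta$ on $T$. The two endpoints differ by a resampling of $T$. By a union bound, one step of size $\delta$ on a set $T\ni i$ changes $f$ with probability at least $\delta\beta/d$.

**Step 3: two neurons rarely switch together.** If all increments are at most $\delta$ in absolute value, then each pre-activation of a balanced network stays within
$$\varepsilon_0=\Lambda\sqrt N\,r\delta\le1/4$$
of its value in the first frame. Two neurons can then both switch only if $z^1\in Z$, where $Z$ is the set of points at which two pre-activations lie in $[-\varepsilon_0,\varepsilon_0]$.

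We bound $Z$ by integrating over the biases, in the spirit of Hanin & Rolnick (2019). Fix $z$ and two neurons. Integrate first over the bias of the later neuron (either one, if they share a layer), and then over the other bias. Both pre-activations lie in the interval with probability at most $(2B\varepsilon_0)^2$. By a union bound and Markov's inequality, outside an event of probability $\eta$ over $\theta$,
$$\Pr_z(Z)\le\frac{2B^2\Lambda^2N^3r^2\delta^2}{\eta}\le\frac{\beta\delta}{2d}.$$

With probability at least $\rho(\delta/\Delta)^{k(k+1)}$, all steps change one $k$-set containing $i$ and all increments lie in $[-\delta,\delta]$. Given this event and the set, the clip is a video with step size $\delta$. By Step 2 and the bound on $Z$, it is a witness with conditional probability at least $\beta\delta/(2d)$. Since also $\rho\ge p$, this proves (A1).

**Step 4: independent clips are separated.** Condition on the changing sets of both clips. Let $A\subseteq[0,1]^d$ have measure at least $\beta$. We claim that the first $\kappa$ frames of a clip all lie in $A$ with probability at least $\beta^\kappa$. This is immediate for $\kappa=1$.

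For resampling, let $\pi_A$ be the uniform law on $A$. Consider the chain that starts from $\pi_A$ and resamples each set $T_t$ from its conditional law under $\pi_A$. Every frame of this chain has law $\pi_A$. By the chain rule, the initial draw and each transition contribute at most $\ln(1/\beta)$ to its relative entropy with respect to the original chain. The total is at most $r\ln(1/\beta)$. A law supported on an event $E$ has relative entropy at least $\ln(1/\Pr(E))$, and the claim follows.

Fix a layer. Let $\phi(u)=\min(1,\max(0,2u-1))$ and
$$H=\sum_{j=1}^{d_\ell}\phi\Big(\min_{t\le\kappa}\min\big(y_{\ell,j}(z^t),\,-y_{\ell,j}({z'}^t)\big)\Big).$$
By balance, the claim, and the independence of the clips, $\mathbb EH\ge d_\ell\beta^{2\kappa}$. A positive summand means that the neuron is on throughout the first clip and off throughout the second. Under slow motion, this uses $\varepsilon_0\le1/4$.

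The variable $H$ is a function of independent uniform variables on $[0,1]$, each of which occurs in at most $\kappa$ of the frames used. By Cauchy–Schwarz and balance, its Lipschitz constant is at most $2d_\ell\Lambda\sqrt{\kappa/d}$.

A $K$-Lipschitz function of such variables falls below its mean by $t$ with probability at most $e^{-\pi t^2/K^2}$. This is Gaussian concentration (Boucheron et al., 2013, Theorem 5.6), composed with the normal distribution function. Therefore
$$\Pr\big(H\le d_\ell\beta^{2\kappa}/2\big)\le\exp\Big(-\frac{\beta^{4\kappa}d}{6\kappa\Lambda^2}\Big).$$
We have $d_\ell\beta^{2\kappa}/2\ge2r$, so a union bound over layers and both orders of the clips proves (A2). Condition (1) gives $n^2q/2\le\eta$, and Theorem 1 completes the proof. ∎

**An example.** Here $c_1,c_2,C_1,C_2$ are positive absolute constants. Take all widths equal to $d$, independent Haar orthogonal weights, and biases $b_\ell=-W_\ell\mathbb Eh_{\ell-1}$.

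Each $h_{\ell-1}$ multiplies distances by a factor in $[\alpha^L,1]$. Its covariance $\Sigma$ therefore satisfies $\operatorname{tr}\Sigma\ge\alpha^{2L}d/12$, and $\Sigma\preceq I$ by the Poincaré inequality. A neuron has variance $w^\top\Sigma w$, where $w$ is uniform on the sphere and independent of $\Sigma$. By concentration on the sphere, all variances are at least $\alpha^{2L}/24$, except with probability $2Ne^{-c_1\alpha^{4L}d}$.

Each pre-activation $y$ is centered and $1$-Lipschitz, so its fourth moment is bounded by a constant. Hölder's inequality gives $\mathbb Ey^+=\mathbb Ey^-=\Omega(\alpha^{3L})$. Multiply $W_1$ and all biases by $A_0=C_1\alpha^{-3L}$, which multiplies all pre-activations by $A_0$. The Paley–Zygmund inequality then gives $\Pr(\pm y\ge2)\ge c_2\alpha^{6L}$.

Finally, perturb each parameter uniformly in $[-1/B,1/B]$, where $B=C_2A_0Ld^2$. Each weight matrix moves by at most $d/B$ in operator norm, and the unperturbed hidden vectors have norm at most $A_0\sqrt d$. So pre-activations on the cube change by at most one, and Lipschitz constants at most double.

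Conditionally on the unperturbed weights, the network is $B$-smoothed and $(c_2\alpha^{6L},2A_0)$-balanced. For $r=3$, the factor $\Lambda^2\beta^{-4\kappa}$ in (1) is $O(\alpha^{-78L})$. This is $O(d^{0.78})$ when $\alpha^L\ge d^{-1/100}$, which verifies the claim in Section 5.1.

## C. Proof of Theorem 3

By Theorem 2 and Appendix A, outside an event of probability $3\eta$, a balanced network yields a good sample on which the exact algorithm succeeds. We show that all its decisions have a margin, outside a further event of probability $\eta$.

**Step 1: a small-value bound.** Consider $J$ independent variables with densities at most $B$. Partition their domain into finitely many measurable cells. Assume that every axis-parallel line splits into at most $K$ intervals, each within one cell. Let $Q$ agree on each cell with a polynomial of degree at most $R$ with integer coefficients. Then, for $0<t<1$,
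$$\Pr(0<|Q|<t^R)\le2BKR^2(J+1)^R\,t.\tag{8}$$

To prove this, take a point in the event and let $Q_0$ be the polynomial of its cell. Differentiating along a monomial of top degree gives a sequence $Q_0,\dots,Q_s$ with $s\le R$, where $Q_s$ is a nonzero integer. So there is an $i<s$ for which, at this point,
$$|Q_i|<t^{s-i},\qquad |Q_{i+1}|\ge t^{s-i-1}.$$

Fix the first $i+1$ differentiations and the exponent $s-i$. There are at most $R(J+1)^R$ choices. Consider a line in the direction of the last differentiation. Along it, $Q_i$ is a monotone polynomial on each of at most $KR$ intervals. On each interval, the two inequalities hold on a set of length at most $2t$. A union bound gives (8).

**Step 2: margins.** Condition on the changing sets. The variables are the parameters, the first frames, and the increments divided by $\Delta$. There are $M^{O(1)}$ of them. Apply (8) to the following quantities:

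- all pre-activations in the sample;
- for $0\le\ell\le L$, all minors of the matrix of frame differences of $h_\ell$ for one clip or two clips;
- for sparse clips with cofactor vectors $c,c'$ and nonconstant $\nu,\nu'\in\{1,1/\alpha\}^r$, the numbers $\langle c,\nu\rangle$ and
$$\langle c',\nu'\rangle\sum_tc_t\nu_th_{\ell,j}^t-\langle c,\nu\rangle\sum_tc'_t\nu'_t{h'_{\ell,j}}^{t}.$$

There are $M^{O(r)}$ such quantities, and each involves at most two clips. Define the cells by the reflection and activation patterns of these clips. On each cell, the quantity is a polynomial of degree $O(rL)$. Its denominators are cleared by one integer of size $M^{O(rL)}$.

Along an axis-parallel line, all frames and pre-activations are piecewise affine. Reflections create at most $3^r$ intervals, and each layer divides an interval into at most $2rN+1$. Thus $K\le3^r(2rN+1)^L$. Taking $t=M^{-O(rL)}$ in (8), we find that with probability at least $1-\eta/2$, each listed quantity is either zero or at least $M^{-O(r^2L^2)}$ in absolute value. All of them are at most $M^{O(rL)}$.

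Next, the projection of a column of $W_\ell$ on any fixed unit vector has density at most $B\sqrt m$. Apply this to a unit vector orthogonal to the other columns. With probability at least $1-\eta/2$, every $W_\ell$ then has least singular value at least $M^{-O(1)}$.

Normalize the vectors $u_j$ and $c$ in the algorithm to unit length. Then $|\gamma_j|$ is a column norm of $G$, so every matrix $G$ in Appendix A has singular values between $M^{-O(L)}$ and $M^{O(L)}$.

The least nonzero singular value of a rank-$s$ matrix $A$ is at least the absolute value of any $s\times s$ minor, divided by $\|A\|^{s-1}$. Also, every nonzero principal angle between $G\mathbb R^I$ and $G\mathbb R^{I'}$ has sine at least $\sigma_{\min}(G)/\|G\|$. Hence there is a $\Gamma=M^{O(r^2L^2)}$ for which the exact run has the following properties, with subspaces in step 4 represented by orthonormal bases.

- All nonzero singular values used in rank, kernel, range and pseudoinverse computations lie in $[1/\Gamma,\Gamma]$.
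- Distinct lines have angle at least $1/\Gamma$, and $|\langle c,\nu\rangle|\ge1/\Gamma$.
- In a witness, the values of $\xi_j$ on frames where the neuron is on and off differ by at least $1/\Gamma$.
- Entries $o(O)$ and $o(O')$ for the two witnesses differ by at least $1/\Gamma$, unless both sets are correct.

The last property holds for all nonempty proper sets $O,O'$. Errors in sorting nearly equal values are therefore harmless.

**Step 3: propagation of errors.** The thresholded algorithm makes four changes. It treats singular values below $1/(2\Gamma)$ as zero. It merges lines at angle below $1/(2\Gamma)$. It selects the closest pair of entries from the two lists. In step 4, it leaves $Y$ unchanged unless its dimension drops.

We use the standard perturbation bounds of Weyl and Wedin (Stewart & Sun, 1990). Suppose that a matrix has nonzero singular values in $[1/\Gamma,\Gamma]$ and is perturbed by $\zeta'\le1/(4\Gamma)$ in norm. Then truncation at $1/(2\Gamma)$ recovers its rank. Its kernel projector, range projector and pseudoinverse are recovered with error at most $\Gamma^{O(1)}\zeta'$.

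Compare the noisy run with an exact run that uses the same pairs and the same signs of unit vectors. While the errors are below a sufficiently large fixed power of $1/\Gamma$, Step 2 ensures that both runs find the same ranks, lines and sets $O^\star$.

Removing one layer takes a bounded number of successive operations of the kinds above, followed by the $(1/\alpha)$-Lipschitz map $\sigma^{-1}$. It multiplies the error by at most $\Gamma^{O(1)}$. Each final axis takes at most $k$ effective intersections. Earlier axes enter only through rank tests, so their errors do not accumulate. The total amplification is
$$\Gamma^{O(L+r)}\le M^{O(r^3L^3)}.$$

A test observation passes through the same maps, and its exact representations have norm at most $\Gamma^{O(1)}$ when $z$ lies in the cube. The same bound therefore applies to it, also after multiplication by $(DP)^{-1}$. For large enough $C_0$, all intermediate errors stay below the required margins and the final error is at most $\varepsilon$.

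Rounding contributes errors of the same kind. It suffices to carry out the linear algebra with a number of bits polynomial in $r$, $L$, $\log M$ and $\log(1/\varepsilon)$. ∎
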